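# A Short Spectral Proof of the Tracking Bound for the Decentralized Dynamic ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Ling and Ribeiro on the steady state error of the decentralized dynamic alternating direction method of multipliers (ADMM). The hypotheses are those of the original theorem. The network is connected and bidirectional, the local objectives are uniformly strongly convex with uniformly Lipschitz gradients, the initial multiplier lies in a prescribed subspace, and the optimal points and optimal gradients have bounded drift. After the sign of the dual error is reversed, each iteration acts on the error as a symmetric matrix, so a single eigenvalue computation bounds the contraction factor. This computation replaces the energy inequality, the error bound, and the balancing of a free parameter in the earlier proof. For every step size, the resulting steady state bound is smaller than the original one by a factor of at least $\sqrt2$.**

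***Index Terms*—Alternating direction method of multipliers (ADMM), decentralized optimization, saddle point matrices, tracking error.**

## I. Introduction

Suppose that $n$ agents communicate over a network and that, at each time $k$, agent $i$ learns a convex function $f_i^k:\mathbb R^p\to\mathbb R$. Together they wish to follow the moving minimizer

$$\tilde x^*(k):=\arg\min_{\tilde x}\ \sum_{i=1}^n f_i^k(\tilde x). \tag{1}$$

Estimating a moving signal with a sensor network is a typical instance. Ling and Ribeiro [1] proposed to run one ADMM iteration per time slot. For smooth, strongly convex objectives and a suitable initialization, their main result [1, Theorem 3] bounds the steady state error by an explicit multiple of the drift of the problem. Our purpose is to prove this result by a simpler argument.

The difficulty is to show that one iteration is a strict contraction. Existing analyses fall broadly into three groups. The first originates in the work of Deng and Yin [2], was adapted to networks by Shi *et al.* [3], and is used for time-varying problems in [1], [4]. It derives an energy inequality from strong convexity, bounds the primal and dual errors by the dissipated energy, and balances the two estimates with a free parameter. This is the simplest earlier proof of the theorem known to us. A related argument handles a node-based variant of the algorithm [5].

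The second group views the ADMM as a Douglas–Rachford iteration. The sharp rates of [6] require a constraint matrix of full row rank, which the consensus constraints do not have; see [7] for a study of this obstacle.

The third approach is spectral and is the closest to ours. Iutzeler *et al.* [8] write the iteration for static quadratic objectives as a symmetric matrix times a reflection. They use the symmetric factor to show that the product has norm at most one [8, Lemma 6], and they express the asymptotic rate for static problems through the spectrum of the product. Such a rate does not by itself give a tracking bound, because the matrix changes at every step of a dynamic problem. We show that the symmetric factor alone is a strict contraction on the subspace containing the errors, with an explicit constant that is valid at every step.

Besides the factorization of [8], we borrow two standard devices. One is to write a difference of gradients as an averaged Hessian times the difference of the arguments, as done for primal-dual dynamics in [9]. The other is the block elimination by which Rusten and Winther [10] locate the eigenvalues of saddle point matrices. The reduction of the iteration and the treatment of the drift follow [1]. Everything we use from these sources is proved below.

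We first recall the algorithm and rescale its variables (Section II, Proposition 1). We then bound the effect of one iteration (Section III, Lemma 1) and of one change of the objective (Lemma 2). Together these give an error bound at every time (Theorem 1), which implies the theorem of Ling and Ribeiro with its original constants (Theorem 2). A two-agent example illustrates the estimates (Section IV), and Section V concludes.

*Notation:* We write $[v_1;v_2]$ for vertical stacking, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathcal R(X)$ for the column space of $X$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## II. Problem Formulation and Algorithm

The network is connected, with $n\ge2$ agents and $m$ arcs, and $(j,i)$ is an arc whenever $(i,j)$ is. For $x=[x_1;\dots;x_n]\in\mathbb R^{np}$, let $A_sx$ and $A_dx$ be the vectors in $\mathbb R^{mp}$ whose blocks at arc $(i,j)$ are $x_i$ and $x_j$, respectively. The incidence matrices and Laplacians are

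$$E_o=A_s-A_d,\quad E_u=A_s+A_d,\quad L_o=\tfrac12E_o^TE_o,\quad L_u=\tfrac12E_u^TE_u .$$

Let $\Gamma_L$ be the largest eigenvalue of $L_u$ and $\gamma_L$ the smallest nonzero eigenvalue of $L_o$. By connectedness, the kernel of $E_o$ consists of the vectors with $n$ equal blocks.

Put $f^k(x)=\sum_i f_i^k(x_i)$, $A=[A_s;A_d]$, and $B=[-I;-I]$. Problem (1) is then equivalent to

$$\min_{x,z}\ f^k(x)\quad\text{s.t.}\quad Ax+Bz=0. \tag{2}$$

Given a step size $c>0$, the dynamic ADMM of [1] computes $x(k)$, $z(k)$, and the multiplier $\lambda(k)=[\alpha(k);\beta(k)]$ for $k\ge1$ from

$$\nabla f^k(x(k))+A^T\lambda(k-1)+cA^T[Ax(k)+Bz(k-1)]=0, \tag{3}$$

$$B^T\lambda(k-1)+cB^T[Ax(k)+Bz(k)]=0, \tag{4}$$

$$\lambda(k)=\lambda(k-1)+c[Ax(k)+Bz(k)]. \tag{5}$$

As in [1], the multiplier is initialized so that

$$\alpha(0)=-\beta(0)\in\mathcal R(E_o). \tag{6}$$

The further condition $2z(0)=E_ux(0)$ imposed there will not be needed.

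To remove $c$ from the recursion, define

$$U=\sqrt{c/2}\,E_u,\quad V=\sqrt{c/2}\,E_o,\quad a(k)=\sqrt{2c}\,z(k),\quad b(k)=\sqrt{2/c}\,\alpha(k).$$

Then $U^TU=cL_u$ and $V^TV=cL_o$. Since $VV^T$ and $V^TV$ share their nonzero eigenvalues, we have

$$\|U\|^2=c\Gamma_L,\qquad \|V^Tb\|^2\ge c\gamma_L\|b\|^2\quad\text{for all } b\in\mathcal R(V). \tag{7}$$

These are the only spectral properties of the network that we use.

**Proposition 1:** If (6) holds, the iterates of (3)–(5) satisfy, for all $k\ge1$,

$$\begin{gathered}\nabla f^k(x(k))+U^T[a(k)-a(k-1)]+V^Tb(k)=0,\\ a(k)=Ux(k),\qquad b(k)=b(k-1)+Vx(k).\end{gathered} \tag{8}$$

In particular, the state $w(k):=[a(k);b(k)]$ lies in $\mathcal W:=\mathbb R^{mp}\times\mathcal R(V)$ for all $k\ge0$.

*Proof:* See Appendix A. ∎

## III. Convergence Analysis

The objectives are differentiable and satisfy the following two conditions for all agents $i$, times $k$, and points $y,y'\in\mathbb R^p$.

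**Assumption 1 (Strong Convexity):** For a constant $m_f>0$,
$$(y-y')^T[\nabla f_i^k(y)-\nabla f_i^k(y')]\ge m_f\|y-y'\|^2.$$

**Assumption 2 (Lipschitz Gradients):** For a constant $M_f<\infty$,
$$\|\nabla f_i^k(y)-\nabla f_i^k(y')\|\le M_f\|y-y'\|.$$

Necessarily $m_f\le M_f$. Summing over blocks shows that $f^k$ satisfies both conditions with the same constants.

Let $x^*(k)=[\tilde x^*(k);\dots;\tilde x^*(k)]$. By (1), the blocks of $\nabla f^k(x^*(k))$ sum to zero. This vector is therefore orthogonal to the kernel of $V$ and lies in $\mathcal R(V^T)$. Hence there is a unique $w^*(k)=[a^*(k);b^*(k)]\in\mathcal W$ with

$$\nabla f^k(x^*(k))+V^Tb^*(k)=0,\qquad a^*(k)=Ux^*(k),\qquad Vx^*(k)=0. \tag{9}$$

The first lemma describes one iteration, with the target $w^*(k)$ held fixed.

**Lemma 1:** Consider (3)–(6) under Assumptions 1 and 2, and define

$$\delta_0=\min\left\{\frac{2m_f}{c\Gamma_L},\ \frac{2c\gamma_L}{M_f+2c\Gamma_L}\right\},\qquad \rho=\frac1{\sqrt{1+\delta_0}}. \tag{10}$$

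Then, for all $k\ge1$,

$$\|w(k)-w^*(k)\|\le\rho\,\|w(k-1)-w^*(k)\|, \tag{11}$$

$$\|x(k)-x^*(k)\|\le\frac{\|w(k-1)-w^*(k)\|}{2\sqrt{m_f}}. \tag{12}$$

*Proof:* See Appendix B. ∎

The two entries of $\delta_0$ come from the two ends of the spectrum of a symmetric matrix. Strong convexity keeps its eigenvalues away from $+1$. Smoothness and connectedness keep them away from $-1$. Because the ends are controlled separately, there are no competing estimates to balance.

The second lemma describes the motion of the target in terms of the drift introduced in [1].

**Lemma 2:** Under Assumption 1, define for $k\ge2$

$$g(k)=\sqrt{\frac{cm}{n}}\,\|x^*(k)-x^*(k-1)\|+\frac{\|\nabla f^k(x^*(k))-\nabla f^{k-1}(x^*(k-1))\|}{\sqrt{2c\gamma_L}}. \tag{13}$$

Then $\|w^*(k)-w^*(k-1)\|\le\sqrt2\,g(k)$.

*Proof:* See Appendix C. ∎

The two lemmas combine into a scalar recursion for the error.

**Theorem 1:** Consider (3)–(6) with any $c>0$ under Assumptions 1 and 2. Let $\rho$ be as in (10), and suppose that $g(k)\le g_{max}$ for all $k\ge2$. Then, for all $k\ge1$,

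$$\|x(k)-x^*(k)\|\le\frac{\rho^{k-1}\|w(0)-w^*(1)\|}{2\sqrt{m_f}}+\frac{g_{max}}{\sqrt{2m_f}\,(1-\rho)}. \tag{14}$$

*Proof:* Put $r(k)=\|w(k-1)-w^*(k)\|$. The triangle inequality, (11), and Lemma 2 give $r(k+1)\le\rho\,r(k)+\sqrt2\,g_{max}$. Hence $r(k)\le\rho^{k-1}r(1)+\sqrt2\,g_{max}/(1-\rho)$. Substitute this into (12). ∎

The theorem of Ling and Ribeiro now follows by comparing constants.

**Theorem 2 ([1, Theorem 3]):** Under the hypotheses of Theorem 1, let $\mu>1$ be arbitrary and put

$$\delta=\min\left\{\frac{(\mu-1)\gamma_L}{\mu\Gamma_L},\ \frac{2cm_f\gamma_L}{c^2\Gamma_L\gamma_L+\mu M_f^2}\right\}. \tag{15}$$

Then

$$\limsup_{k\to\infty}\|x(k)-x^*(k)\|\le\frac{\sqrt{1+\delta}}{\sqrt{m_f}\,[\sqrt{1+\delta}-1]}\,g_{max}. \tag{16}$$

*Proof:* We check that $\delta\le\delta_0$. The second entry of (15) is at most $2m_f/(c\Gamma_L)$. Moreover, using one entry of (15) for each summand,

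$$\frac1\delta=\frac{\mu-1}{\mu\delta}+\frac1{\mu\delta}\ge\frac{\Gamma_L}{\gamma_L}+\frac{M_f^2}{2cm_f\gamma_L}\ge\frac{M_f+2c\Gamma_L}{2c\gamma_L}.$$

Thus $\delta\le\delta_0$, and so $1/(1-\rho)\le\sqrt{1+\delta}/[\sqrt{1+\delta}-1]$. Letting $k\to\infty$ in (14) gives (16), even with $\sqrt{2m_f}$ in place of $\sqrt{m_f}$. ∎

The one-step estimates of [1] are recovered as well. They are stated for $u=[z;\alpha]$ in the norm defined by $G=\mathrm{diag}(cI,I/c)$, and $\|w\|=\sqrt2\,\|u\|_G$. Since $\delta\le\delta_0$, inequality (11) implies [1, Lemma 1]. Combining (11) and (12) with Lemma 2 gives [1, Theorems 1 and 2] at every time $k\ge2$.

The parameter $\delta_0$ is also easy to tune. The step size $c=\sqrt{m_fM_f/(\Gamma_L\gamma_L)}$ gives

$$\frac1{\delta_0}=\frac{\Gamma_L}{\gamma_L}+\frac12\sqrt{\frac{M_f}{m_f}\,\frac{\Gamma_L}{\gamma_L}}.$$

In contrast, the second entry of (15) and the inequality of arithmetic and geometric means give $1/\delta\ge(M_f/m_f)\sqrt{\Gamma_L/\gamma_L}$ for all $c$ and $\mu$. The dependence of the contraction parameter on $M_f/m_f$ thus drops from linear to square root. Square root dependence was already known in the static settings of [5], [6].

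*Remark:* Our proof uses the fact that $\nabla f^k$ is a gradient, since this is what makes the averaged Hessian symmetric. The energy argument of [1], [3] uses only strong monotonicity and Lipschitz continuity, and so extends to operators that are not gradients. That extension is not part of the theorem, and we do not claim it for Lemma 1.

## IV. Numerical Example

The estimates can be checked by hand for two linked agents with $p=1$ and $f_i^k(y)=(h/2)(y-k)^2$, where $h>0$. Here $m=n=2$, $\Gamma_L=\gamma_L=2$, and $m_f=M_f=h$.

### A. Contraction

The symmetric matrix $T$ of Appendix B has eigenvalues $2c/(h+2c)$, $0$, and $-h/(h+2c)$ on $\mathcal W$. Its norm there is $1/\sqrt{1+\delta_1}$, where

$$\delta_1=\min\left\{\frac hc+\frac{h^2}{4c^2},\ \frac{4c}h+\frac{4c^2}{h^2}\right\}.$$

Lemma 1 gives $\delta_0=\min\{h/c,\ 4c/(h+4c)\}$. The ratio $\delta_0/\delta_1$ tends to one both as $c/h\to0$ and as $c/h\to\infty$.

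### B. Tracking

Take $c=h/2$ and start from zero. By (8), both agents hold the same estimate $\xi(k)=[k+\xi(k-1)]/2$. The lag $k-\xi(k)$ tends to one, so $\|x(k)-x^*(k)\|\to\sqrt2\approx1.41$. We have $g(k)=\sqrt h$ and $\delta_0=2/3$, and Theorem 1 bounds the limit by about $3.14$. The best choice $\mu=1+\sqrt2$ in (15) gives $\delta=2-\sqrt2$, for which the right-hand side of (16) is about $4.86$.

## V. Conclusion

For smooth, strongly convex objectives, the error of the decentralized dynamic ADMM evolves by a sign change, a symmetric matrix, and a shift caused by the drift. Bounding the eigenvalues of that matrix proves the tracking theorem of Ling and Ribeiro under its original hypotheses, with a smaller constant and without an auxiliary parameter.

## Appendix A: Proof of Proposition 1

Equations (4) and (5) give $B^T\lambda(k)=0$. Together with (6), this shows that $\beta(k)=-\alpha(k)$ for all $k\ge0$. The sum and the difference of the two block rows of (5) therefore read

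$$2z(k)=E_ux(k),\qquad \alpha(k)=\alpha(k-1)+\tfrac c2E_ox(k).$$

Use (5) to eliminate $\lambda(k-1)$ from (3). Since $A^T\lambda(k)=E_o^T\alpha(k)$ and $A^TB=-E_u^T$, the result is

$$\nabla f^k(x(k))+cE_u^T[z(k)-z(k-1)]+E_o^T\alpha(k)=0.$$

After rescaling, these three equations are (8). Finally, $b(0)\in\mathcal R(V)$ by (6), and the update of $b$ preserves this property. ∎

## Appendix B: Proof of Lemma 1

Fix $k$ and write

$$e=x(k)-x^*(k),\qquad [a;b]=w(k)-w^*(k),\qquad [a^-;b^-]=w(k-1)-w^*(k).$$

*Step 1: The error equations.* There is a symmetric matrix $H$ such that

$$\nabla f^k(x(k))-\nabla f^k(x^*(k))=He,\qquad m_fI\preceq H\preceq M_fI.$$

If $f^k$ is twice continuously differentiable, take $H=\int_0^1\nabla^2f^k(x^*(k)+te)\,dt$. In general, apply this formula to mollifications of $f^k$, which satisfy the same two assumptions and whose gradients converge pointwise to $\nabla f^k$, and take a limit point of the resulting bounded matrices.

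Subtracting (9) from (8) gives

$$He+U^T(a-a^-)+V^Tb=0,\qquad a=Ue,\qquad b=b^-+Ve. \tag{17}$$

Keep $H$ fixed and regard (17) as a linear system with data $q:=[a^-;-b^-]\in\mathcal W$. With $K=[U;V]$, it is equivalent to

$$(H+K^TK)e=K^Tq,\qquad [a;b]=Tq,\qquad T:=K(H+K^TK)^{-1}K^T-\mathrm{diag}(0,I). \tag{18}$$

The first equation already proves (12), because

$$m_f\|e\|^2\le e^THe=(Ke)^T(q-Ke)\le\tfrac14\|q\|^2.$$

The matrix $T$ is symmetric and maps $\mathcal W$ into itself. To prove (11), it therefore suffices to show that every nonzero eigenvalue $1/s$ of $T$ on $\mathcal W$ satisfies $s^2-1\ge\delta_0$.

*Step 2: The eigenvalues.* Now let $[a;b]\in\mathcal W$ be an eigenvector for $1/s$, and take $q=s[a;b]$ in (18). Then (17) holds for some $e$ with $a^-=sa$ and $b^-=-sb$, that is,

$$Ce=-V^Tb,\qquad a=Ue,\qquad Ve=(1+s)b,\qquad\text{where } C:=H+(1-s)U^TU.$$

If $s\ge1+m_f/(c\Gamma_L)$, then $s^2-1\ge2m_f/(c\Gamma_L)\ge\delta_0$, as required.

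Otherwise, (7) shows that $C$ is positive definite and that $\|C\|\le M_f+(1+|s|)c\Gamma_L$. We have $b\ne0$, since $b=0$ would force $e=0$ and $a=0$. Eliminating $e$ and using (7) again,

$$-(1+s)\|b\|^2=-b^TVe=(V^Tb)^TC^{-1}(V^Tb)\ge\frac{c\gamma_L\|b\|^2}{\|C\|}>0.$$

Hence $s<-1$, and since $|s|+1\ge2$,

$$c\gamma_L\le(|s|-1)\big[M_f+(|s|+1)c\Gamma_L\big]\le(s^2-1)\Big[\frac{M_f}2+c\Gamma_L\Big].$$

Thus $s^2-1\ge\delta_0$ in this case too. ∎

## Appendix C: Proof of Lemma 2

Let $\Delta$ denote the difference between times $k$ and $k-1$. The vector $\Delta x^*$ consists of $n$ copies of $\Delta\tilde x^*$, and $E_u\Delta x^*$ consists of $m$ copies of $2\Delta\tilde x^*$. Therefore

$$\|\Delta a^*\|=\|U\Delta x^*\|=\sqrt{2cm/n}\,\|\Delta x^*\|.$$

Since $\Delta b^*\in\mathcal R(V)$, equations (7) and (9) give

$$\sqrt{c\gamma_L}\,\|\Delta b^*\|\le\|V^T\Delta b^*\|=\|\nabla f^k(x^*(k))-\nabla f^{k-1}(x^*(k-1))\|.$$

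It follows that $\|\Delta w^*\|\le\|\Delta a^*\|+\|\Delta b^*\|\le\sqrt2\,g(k)$. ∎

## References

[1] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Process.*, vol. 62, no. 5, pp. 1185–1197, 2014.

[2] W. Deng and W. Yin, "On the global and linear convergence of the generalized alternating direction method of multipliers," *J. Sci. Comput.*, vol. 66, no. 3, pp. 889–916, 2016.

[3] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, no. 7, pp. 1750–1761, 2014.

[4] M. Maros and J. Jaldén, "On decentralized tracking with ADMM for problems with time-varying curvature," arXiv:1903.06492, 2019.

[5] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," arXiv:1601.00194, 2016.

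[6] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," arXiv:1410.8479, 2014.

[7] M. Ma, B. Li, and G. B. Giannakis, "Tight linear convergence rate of ADMM for decentralized optimization," arXiv:1905.10456, 2019.

[8] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," arXiv:1312.1085, 2013.

[9] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[10] T. Rusten and R. Winther, "A preconditioned iterative method for saddlepoint problems," *SIAM J. Matrix Anal. Appl.*, vol. 13, no. 3, pp. 887–904, 1992.
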